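# A Short Proof of the Regret Bounds for Randomized Gaussian Process Upper Confidence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improved randomized Gaussian process upper confidence bound (IRGP-UCB) is a Bayesian optimization algorithm that draws its confidence parameter from a shifted exponential distribution. Takeno, Inatsu, and Karasuyama bounded its expected regret and its conditional expected regret on a finite domain, with a distribution that stays fixed over time. We derive both bounds from one inequality: the conditional expected regret is at most a constant plus a sum of 1-Lipschitz functions of the random confidence widths. Its mean and its tail are controlled by two short applications of the memoryless property. The proof needs no confidence interval, Gaussian concentration theorem, or chi-square tail bound. It gives the same constant for the expected regret and a smaller deviation term for the conditional expected regret, and it extends to continuous domains. An appendix recovers a constant that the original paper states but, owing to a miscount of degrees of freedom, does not establish.

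## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function $f$ with the help of a probabilistic model, usually a Gaussian process (GP). The classical analysis of GP upper confidence bound (GP-UCB) requires a confidence parameter that grows with the iteration (Srinivas et al., 2010). IRGP-UCB (Takeno et al., 2023, 2025) samples this parameter instead.

The main result of Takeno et al. (2025) is that a fixed sampling distribution suffices on a finite domain. It has two parts. Their Theorem 4.1 bounds the regret averaged over all randomness. Their Theorem 4.3 bounds the regret averaged over $f$ and the noise only, with high probability over the sampled parameters and for all horizons at once.

Their proof of the first part builds confidence bounds at every level and integrates them through the quantile function of $\max f$. Their proof of the second part splits the regret into two random terms. One is handled by the Laurent–Massart chi-square inequality. The other is handled by Gaussian concentration for Lipschitz functions, a conversion of tail bounds into moment generating function bounds, and Azuma's inequality.

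In this paper, we prove both parts from a single inequality, Eq. (4), which has only one random term. Its mean is bounded by comparing a Gaussian variable directly with the confidence width. Its fluctuation is bounded using the moments of the exponential distribution. For the first part, whose original proof is already short, the saving is modest. For the second, both concentration theorems and the conversion step disappear, and the resulting bound is the expected regret bound plus $2\sqrt{T\log(\pi^2T^2/(6\delta))}$.

This is stronger than what the original argument proves. The printed statement of their Theorem 4.3 has a slightly smaller leading constant than that argument supports, as we explain in Section 4.2. We prove the printed statement too, at the cost of an additional computation.

Sections 2 and 3 fix the setting and the algorithm. Section 4 contains the main proof in full, with theorems numbered as in Takeno et al. (2025), and Section 5 concludes. Appendix A treats continuous domains, and Appendix B treats the printed constant. We do not revisit their results on growing confidence parameters or their lower bound for GP-UCB.

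### 1.1 Related Work

Randomized confidence parameters were studied for bandits by Vaswani et al. (2020) and for BO by Berk et al. (2020). The shifted exponential distribution, and the insight that the randomized UCB dominates $\max f$ in expectation, are due to Takeno et al. (2023). Lemma 4.1 below is their inequality with a different proof.

Several later works build on that analysis. Inatsu (2025) adapts it to robustness measures, and Sugiura et al. (2026) invoke it for parallel BO. Posterior-Width UCB (2026, Remark 4.2) uses a coefficient stochastically dominated by that of IRGP-UCB and obtains the same expected regret bound for its own algorithm. We know of no proof of the conditional bound other than the original one.

Our tools are classical. Bounding a maximum by a threshold plus a sum of excesses goes back to Lai and Robbins (1978). Viewing the exponential variable as the squared norm of a planar Gaussian vector appears in Takeno et al. (2025), who use it to apply Gaussian concentration. Trading regret against information is the principle of information-ratio analyses (Russo and Van Roy, 2016). The function $H$ below is a one-sided version of the loss of Huber (1964), and Lemma 4.2 uses standard symmetrization.

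## 2 Background

### 2.1 Bayesian Optimization

Let $x^*$ maximize $f$ over $\mathcal X\subset\mathbb R^d$. At iteration $t$, the learner chooses $x_t$ and observes $y_t=f(x_t)+\epsilon_t$. We write $\mathcal D_{t-1}$ for the first $t-1$ input–output pairs and $\mathbb E_t$ for the posterior expectation given $\mathcal D_{t-1}$. The posterior mean and standard deviation of $f(x)$ are $\mu_{t-1}(x)$ and $\sigma_{t-1}(x)$.

### 2.2 Regularity Assumptions

Throughout, $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, independent of $f$. Hence the posterior is Gaussian and $0\le\sigma_{t-1}(x)\le1$. We exclude the case $k\equiv0$, in which the regret vanishes.

The next condition is used only for continuous domains.

**Assumption 2.1.** The set $\mathcal X\subset[0,r]^d$ is compact and convex, and for some $a,b>0$,
$$
\Pr\Big(\sup_{x\in\mathcal X}|\partial_jf(x)|>L\Big)\le a e^{-(L/b)^2}\qquad(L>0,\ j=1,\dots,d).
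$$

### 2.3 Regret

Let $\bar{\mathbb E}$ denote expectation over $f$ and the noise, with the random draws of the algorithm held fixed. The *conditional expected regret* and the *Bayesian cumulative regret* are
$$
\bar R_T=\bar{\mathbb E}\Big[\sum_{t=1}^T\big(f(x^*)-f(x_t)\big)\Big],\qquad \mathrm{BCR}_T=\mathbb E[\bar R_T].
$$

**Maximum information gain.** Let $\gamma_T$ be the largest mutual information between $f$ and noisy observations at $T$ fixed inputs, with repetitions allowed. Put $C_1=2/\log(1+\sigma^{-2})$. Every input sequence satisfies (Srinivas et al., 2010, Lemmas 5.3 and 5.4)
$$
\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le\frac{C_1}{2}\sum_{t=1}^T\log\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)\le C_1\gamma_T. \tag{1}
$$
The first step is concavity of $u\mapsto\log(1+\sigma^{-2}u)$ on $[0,1]$. The second holds because, by the chain rule, half the sum of logarithms is the mutual information of that sequence.

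## 3 Algorithm

Let $Z,Z_1,Z_2,\dots$ be i.i.d. exponential variables with mean 2, independent of $f$ and the noise. Given shifts $s_t\ge0$, IRGP-UCB sets
$$
\zeta_t=s_t+Z_t,\qquad W_t=\zeta_t^{1/2},\qquad x_t\in\operatorname*{arg\,max}_{x\in\mathcal X}\big\{\mu_{t-1}(x)+W_t\sigma_{t-1}(x)\big\},
$$
with ties broken by a fixed measurable rule. On a finite domain with $|\mathcal X|\ge2$, the shift is the constant
$$
s_t=s=2\log(|\mathcal X|/2),
$$
and we put $C_2=\mathbb E[\zeta_t]=s+2$.

We use two elementary facts about $Z$. It has the law of $N^2+N'^2$, where $N,N'$ are independent standard normal variables. It is also memoryless: given $Z>s$, an event of probability $e^{-s/2}$, it has the law of $s+Z$.

## 4 Regret Analysis

We regard the maximal UCB as a function of the width:
$$
g_t(w)=\max_{x\in\mathcal X}\{\mu_{t-1}(x)+w\sigma_{t-1}(x)\},\qquad w\in\mathbb R.
$$
For a constant $\kappa>0$, used only in the analysis, we also define
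$$
H(w)=\max_{0\le v\le1}\{wv-\kappa v^2\}\le\frac{w^2}{4\kappa}. \tag{2}
$$
Both are maxima of lines with slopes in $[0,1]$, so both are nondecreasing and 1-Lipschitz. It follows that $H-g_t$ is 1-Lipschitz.

### 4.1 Expected Regret Bounds

We first compare the maximum of $f$ with the maximal UCB.

**Lemma 4.1.** Let $s\ge0$ and $W=\sqrt{s+Z}$. For every dataset $\mathcal D_{t-1}$ and every nonempty $S\subset\mathcal X$ with $|S|\le2e^{s/2}$,
$$
\mathbb E_t\Big[\max_{x\in S}f(x)\Big]\le\mathbb E_W[g_t(W)].
$$

*Proof.* Let $\ell(w)=(g_t(w)-g_t(\sqrt s))_+$. This function is nondecreasing and vanishes for $w\le\sqrt s$. Under the posterior, $f(x)=\mu_{t-1}(x)+N_x\sigma_{t-1}(x)\le g_t(N_x)$, where each $N_x$ is standard normal. Therefore,
$$
\max_{x\in S}f(x)\le g_t(\sqrt s)+\sum_{x\in S}\ell(N_x). \tag{3}
$$
Symmetry, the inequality $|N|\le\sqrt{N^2+N'^2}$, and memorylessness give, in turn,
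$$
\mathbb E[\ell(N)]=\tfrac12\mathbb E[\ell(|N|)]\le\tfrac12\mathbb E[\ell(\sqrt Z)]=\tfrac12e^{-s/2}\,\mathbb E[\ell(W)].
$$
Thus the right side of (3) has mean at most $g_t(\sqrt s)+\mathbb E[\ell(W)]=\mathbb E_W[g_t(W)]$. ∎

Next, we derive the inequality behind all four theorems. The selection rule and the definition of $H$ give
$$
-\mu_{t-1}(x_t)=W_t\sigma_{t-1}(x_t)-g_t(W_t)\le\kappa\sigma_{t-1}^2(x_t)+H(W_t)-g_t(W_t).
$$
With the widths fixed, $x_t$ is a function of $\mathcal D_{t-1}$, so $\bar{\mathbb E}[f(x_t)]=\bar{\mathbb E}[\mu_{t-1}(x_t)]$. Summing over $t$ and applying (1), we obtain
$$
\boxed{\ \bar R_T\le\kappa C_1\gamma_T+\sum_{t=1}^T\psi_t(W_t),\qquad\psi_t(w)=\mathbb E[f(x^*)]+\bar{\mathbb E}[H(w)-g_t(w)].\ } \tag{4}
$$
The function $\psi_t$ is 1-Lipschitz. It is determined by $W_1,\dots,W_{t-1}$, because later widths do not affect $\mathcal D_{t-1}$. Write
$$
\bar\psi_t=\mathbb E[\psi_t(W_t)\mid W_1,\dots,W_{t-1}],\qquad M_T=\sum_{t=1}^T\big(\psi_t(W_t)-\bar\psi_t\big).
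$$

**Theorem 4.1 (finite domain).** If $\mathcal X$ is finite and $s_t=2\log(|\mathcal X|/2)$, then for every $T\ge1$,
$$
\mathrm{BCR}_T\le\sqrt{C_1C_2T\gamma_T}.
$$

*Proof.* Apply Lemma 4.1 with $S=\mathcal X$ and average over $\mathcal D_{t-1}$ under $\bar{\mathbb E}$. Together with (2), this gives $\bar\psi_t\le\mathbb E[H(W_t)]\le C_2/(4\kappa)$. For $\kappa=\sqrt{C_2T/(4C_1\gamma_T)}$, Eq. (4) yields
$$
\bar R_T\le\sqrt{C_1C_2T\gamma_T}+M_T. \tag{5}
$$
Since $\mathbb E[M_T]=0$, the claim follows. ∎

For a continuous domain, the shifts of Takeno et al. (2025) are
$$
s_t=2d\log(drKt^2)-2\log2,\qquad K=b\big(\sqrt{\log(ad)}+\sqrt\pi/2\big). \tag{6}
$$
We take $ad\ge1$ and $s_1\ge0$, as is necessary for the algorithm to be defined.

**Theorem 4.2 (continuous domain).** Under Assumption 2.1 and with the shifts (6),
$$
\mathrm{BCR}_T\le B_T:=\frac{\pi^2}{6}+\sqrt{C_1\gamma_T\sum_{t=1}^T(s_t+2)}\le\frac{\pi^2}{6}+\sqrt{C_1T\gamma_T(s_T+2)}.
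$$

The only additional step is to choose a grid for $S$; see Appendix A.

### 4.2 Conditional Expected Regret Bounds

By (5), it remains to bound the upper tail of $M_T$.

**Lemma 4.2.** Let $s\ge0$ and $W=\sqrt{s+Z}$. If $\psi$ is 1-Lipschitz, then for all $\eta\in\mathbb R$,
$$
\mathbb E\big[e^{\eta(\psi(W)-\mathbb E\psi(W))}\big]\le e^{\eta^2}.
$$

*Proof.* Let $W'=\sqrt{s+Z'}$ be an independent copy of $W$, and put $D=\psi(W)-\psi(W')$. Then
$$
D^2\le(W-W')^2\le|W^2-W'^2|=|Z-Z'|.
$$
By memorylessness, $|Z-Z'|$ has the law of $Z$. Hence $\mathbb E[D^{2j}]\le\mathbb E[Z^j]=2^jj!$. Jensen's inequality, the symmetry of $D$, and $(2j)!\ge2^j(j!)^2$ now give
$$
\mathbb E\big[e^{\eta(\psi(W)-\mathbb E\psi(W))}\big]\le\mathbb E[e^{\eta D}]=\sum_{j\ge0}\frac{\eta^{2j}\,\mathbb E[D^{2j}]}{(2j)!}\le\sum_{j\ge0}\frac{\eta^{2j}}{j!}=e^{\eta^2}. \tag{7}
$$
∎

For $\delta\in(0,1)$, let $L_T=\log(\pi^2T^2/(6\delta))$.

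**Theorem 4.3 (finite domain).** In the setting of Theorem 4.1,
$$
\Pr\Big(\forall T\ge1,\ \ \bar R_T\le\sqrt{C_1C_2T\gamma_T}+2\sqrt{TL_T}\Big)\ge1-\delta.
$$

*Proof.* Fix $T$, and hence $\kappa$. Integrating out $W_T,\dots,W_1$ in this order with Lemma 4.2 gives $\mathbb E[e^{\eta M_T}]\le e^{\eta^2T}$. By Markov's inequality with $\eta=\sqrt{L_T/T}$,
$$
\Pr\big(M_T>2\sqrt{TL_T}\big)\le e^{-L_T}=\frac{6\delta}{\pi^2T^2}.
$$
These probabilities sum to at most $\delta$ over $T\ge1$, and (5) completes the proof. ∎

We now compare this with the original statement. Put $L_T'=L_T+\log2$ and
$$
U_\nu(T,\delta)=6\sqrt{TL_T'}+\sqrt{C_1\gamma_T\Big(Ts_T+\nu+2\sqrt{\nu L_T'}+2L_T'\Big)}.
$$
Takeno et al. (2025) state the bound $U_\nu$ with $\nu=T$. In their proof, $\nu$ is the number of degrees of freedom of the chi-square variable $\sum_{t\le T}Z_t$. Each $Z_t$ has two degrees of freedom, so that argument establishes the bound with $\nu=2T$. The rate is unaffected. Since $C_2T=Ts+2T$, Theorem 4.3 improves both terms of $U_{2T}$.

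The statement with $\nu=T$ is nevertheless true.

**Proposition 4.1.** In the setting of Theorem 4.1, with probability at least $1-\delta$, for all $T\ge1$,
$$
\bar R_T\le\sqrt{C_1(s+1)T\gamma_T}+6\sqrt{TL_T}\le U_T(T,\delta).
$$

Appendix B proves this by the same scheme, keeping track of the slack in Lemma 4.1. On continuous domains, the printed bound needs no such refinement.

**Theorem 4.4 (continuous domain).** In the setting of Theorem 4.2, with probability at least $1-\delta$, for all $T\ge1$,
$$
\bar R_T\le B_T+2\sqrt{TL_T}\le\frac{\pi^2}{6}+U_T(T,\delta).
$$

The proof is in Appendix A.

## 5 Conclusion

The expected and conditional expected regret bounds of IRGP-UCB are the mean and the tail of one inequality, Eq. (5). Memorylessness controls both. It turns the Gaussian excess over a threshold into an expectation over the random width, and it bounds the difference of two independent widths. Because $H$ is Lipschitz, the sum of the confidence parameters never has to be estimated separately.

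## Appendix A: Proofs of Theorems 4.2 and 4.4

We follow the discretization of Srinivas et al. (2010) and Takeno et al. (2023), adding a rounding and a projection so that the grid lies in $\mathcal X$.

Let $\Lambda=\max_j\sup_x|\partial_jf(x)|$. Assumption 2.1 gives $\Pr\big(\Lambda>b(\sqrt{\log(ad)}+y)\big)\le e^{-y^2}$ for $y>0$. Integrating in $y$ yields $\mathbb E[\Lambda]\le K$.

Put $\tau=drKt^2$, so that $\tau^d=2e^{s_t/2}>1$. Divide $[0,r]^d$ into $\lfloor\tau\rfloor^d$ equal cubes, and let $S_t$ consist of the Euclidean projections of their centers onto $\mathcal X$. Projection onto a convex set does not increase distances. Hence every point of $\mathcal X$ lies within $\sqrt d\,r/(2\lfloor\tau\rfloor)\le\sqrt d\,r/\tau$ of $S_t$. Since $f$ is $\sqrt d\,\Lambda$-Lipschitz,
$$
\mathbb E\Big[f(x^*)-\max_{x\in S_t}f(x)\Big]\le\frac{drK}{\tau}=\frac1{t^2}.
$$
Lemma 4.1 with $S=S_t$ now gives $\bar\psi_t\le t^{-2}+(s_t+2)/(4\kappa)$. Taking $\kappa^2=\sum_{t\le T}(s_t+2)/(4C_1\gamma_T)$ in (4), we obtain $\bar R_T\le B_T+M_T$. Taking expectations proves Theorem 4.2. The tail bound for $M_T$ from Section 4.2 proves the first inequality of Theorem 4.4.

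For the second inequality, $T^T/T!\ge2^{T-1}$ implies
$$
\sum_{t=1}^T(s_T-s_t)=4d\log\frac{T^T}{T!}\ge T-1.
$$
Therefore $\sum_{t\le T}(s_t+2)\le Ts_T+T+1\le Ts_T+T+2L_T'$. ∎

## Appendix B: Proof of Proposition 4.1

Nothing in this appendix is used in Theorems 4.1–4.4. Write $n=|\mathcal X|$, $\alpha=\sqrt s$, and $c=\mathbb E|N|=\sqrt{2/\pi}$. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Let $W=\sqrt{s+Z}$ and $W'=\sqrt{s+Z'}$ be independent.

Fix $\mathcal D_{t-1}$, and let $\hat\mu(w)$ and $\hat\sigma(w)$ be the posterior mean and standard deviation of the input selected at width $w$. The idea is to replace $w$, in the analysis only, by a width $h(w)$ with a smaller second moment.

**Lemma B.1.** There is a function $h$, depending measurably on $\mathcal D_{t-1}$, such that:

1. $\mathbb E_t[f(x^*)]\le\mathbb E_W[\hat\mu(W)+h(W)\hat\sigma(W)]$.
2. $\mathbb E_W[h(W)^2]\le s+1$.
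3. The function $\chi_t=H\circ h-h\hat\sigma-\hat\mu$ satisfies $|\chi_t(W)-\chi_t(W')|\le\max(W,W')-\alpha+2$ almost surely.

*Proof of Proposition 4.1.* By the definition of $H$, we have $-\hat\mu\le\kappa\hat\sigma^2+\chi_t$. Thus (4) also holds with $\psi_t=\mathbb E[f(x^*)]+\bar{\mathbb E}[\chi_t]$. Properties 1 and 2 give $\bar\psi_t\le(s+1)/(4\kappa)$. By property 3 and $W-\alpha\le\sqrt Z$, for $j\ge1$,
$$
\|\psi_t(W)-\psi_t(W')\|_{2j}\le2^{1/(2j)}\|\sqrt Z\|_{2j}+2\le3\|\sqrt Z\|_{2j},
$$
where the last step uses $\|\sqrt Z\|_{2j}\ge\sqrt2$. Hence (7) holds for $\psi_t/3$. The proofs of (5) and Theorem 4.3 then apply with $s+1$ in place of $C_2$ and with the deviation term tripled. ∎

### B.1 Proof of Lemma B.1 for $n\ge3$

Define
$$
\theta(w)=2e^{w^2/2}\bar\Phi(w)=\mathbb E[e^{-w|N|}],\qquad q(w)=\frac{1-\theta(w)}{w}=\int_0^\infty e^{-wy}\Pr(|N|>y)\,dy,
$$
and take $h(w)=w-q(w)$. Note that $0\le q\le c<1$.

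*Property 1.* The function $g_t$ is piecewise linear with slope $\hat\sigma$. For $w>\alpha$, we have $\Pr(W>w)=\frac n2e^{-w^2/2}$, and the density of $W$ is $w\Pr(W>w)$. By (3),
$$
\mathbb E_W[g_t(W)]-\mathbb E_t[f(x^*)]\ge\int_\alpha^\infty\hat\sigma(w)\big(\Pr(W>w)-n\bar\Phi(w)\big)\,dw=\mathbb E_W[q(W)\hat\sigma(W)].
$$
Since $g_t(w)=\hat\mu(w)+w\hat\sigma(w)$, this is the claim.

*Property 2.* The Cauchy–Schwarz inequality gives
$$
q(w)^2\le\frac1{2w}\int_0^\infty\Pr(|N|>y)^2\,dy=\frac{\mathbb E\min(|N|,|N'|)}{2w}=\frac{(2-\sqrt2)c}{2w}\le\frac{0.24}{w}.
$$
Since $h^2=w^2-2+2\theta+q^2$, it suffices to show $\mathbb E[2\theta(W)+0.24/W]\le1$. The integrand decreases in $W$, so the worst case is $n=3$. There the expectation equals
$$
3\big((1-s)\bar\Phi(\alpha)+\alpha\phi(\alpha)\big)+0.36\sqrt{2\pi}\,\bar\Phi(\alpha).
$$
For $s=2\log(3/2)$, we have $1-s<0.19$, $\alpha<0.901$, $\bar\Phi(\alpha)<0.185$, and $\phi(\alpha)<0.266$. The expression is therefore below $0.992$.

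*Property 3.* For $v\in[0,1]$, the map $z\mapsto H(z)-vz$ is 1-Lipschitz. Hence $\chi_t$ differs from the 1-Lipschitz function $H-g_t$ by at most $q<1$. ∎

### B.2 Proof of Lemma B.1 for $n=2$

Here $s=0$. Label the posterior means $m_i$ and standard deviations $v_i$ so that $\Delta=v_2-v_1\ge0$, and so that $m_1\le m_2$ if $\Delta=0$. Put $u=(m_1-m_2)/\Delta$ if $m_1>m_2$, and $u=0$ otherwise. Then $(\hat\mu,\hat\sigma)$ equals $(m_1,v_1)$ on $(0,u)$ and $(m_2,v_2)$ on $(u,\infty)$. Let
$$
m=\max(m_1,m_2),\qquad p=\Pr(W>u)=e^{-u^2/2},\qquad\rho(u)=\frac{\mathbb E(N-u)_+}{p}=\int_0^\infty ye^{-uy}\phi(y)\,dy.
$$
The function $\rho$ is convex and decreasing, with $\rho(0)=c/2$ and $\rho(1)<0.14$. Take $h=h_2$ on $[u,\infty)$ and, if $u>0$, take $h=h_1$ on $(0,u)$, where
$$
h_2=\max\{c,\,u+\rho(u)\},\qquad h_1=\Big(\frac{c-ph_2}{1-p}\Big)_+.
$$

*Property 1.* Write the two function values as $m_i+v_iN_i$ with $N_i$ standard normal. Since $m_2=m-u\Delta$,
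$$
f(x^*)\le m+v_1\big((N_1)_++(N_2)_+\big)+\Delta(N_2-u)_+.
$$
Thus $\mathbb E_t[f(x^*)]\le m+cv_1+\Delta p\rho(u)$. On the other hand,
$$
\mathbb E_W[\hat\mu(W)+h(W)\hat\sigma(W)]=m+v_1\mathbb E[h(W)]+\Delta p(h_2-u).
$$
The claim follows from $\mathbb E[h(W)]\ge c$ and $h_2-u\ge\rho(u)$.

*Property 2.* If $u=0$, then $h\equiv c<1$. Otherwise, removing the positive part from $h_1$ gives a two-valued variable with mean $c$ and no smaller second moment. Hence
$$
\mathbb E[h(W)^2]\le c^2+\frac{(h_2-c)^2}{J(u)^2},\qquad J(u)=\sqrt{e^{u^2/2}-1}.
$$
As $c^2<0.64$, it suffices to prove $u+\rho(u)-c\le0.6J(u)$.

For $u\le1$, convexity bounds the left side by $0.35u$, while $0.6J(u)\ge0.6u/\sqrt2\ge0.35u$.

For $u\ge1$, the left side is at most $u-0.65$. The function $J$ is convex, since with $y=u^2/2$ the condition $J''\ge0$ reduces to $(1+y)e^y\ge1+2y$. At $u=1.55$, we have $J=1.5245\ldots$ and $J'=1.6898\ldots$. The tangent line there gives $0.6J(u)\ge1.01u-0.66\ge u-0.65$.

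*Property 3.* The function $\chi_t$ is constant on each of $(0,u)$ and $(u,\infty)$. For $0<w<u<w'$,
$$
\chi_t(w')-\chi_t(w)=\big(H(h_2)-v_1h_2\big)-\big(H(h_1)-v_1h_1\big)-\Delta(h_2-u).
$$
Since $0\le h_1\le h_2$ and $u\le h_2\le u+c$, its absolute value is at most $h_2+c\le w'+2$. ∎
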